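\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{conjecture}{Conjecture}[section]
\numberwithin{equation}{section}
\def\qed{\hfill$\Box$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{The popularity threshold for conflict-free joint decisions made in turn}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Players with probabilistic preferences over indivisible arms can be given distinct arms, with exactly the desired probabilities, whenever the total preference for each arm, its popularity, is at most one. Repeating such an allocation, however, requires everyone to switch at the same instant. We study players who switch one at a time in a fixed cyclic order, never take an occupied arm, and must each receive independent samples from their own preference. For $M$ players with a common preference, we prove that the popularity threshold is $1-\Theta((\log M)/M)$. Necessity is due to Bates and Sauermann, and we supply the matching construction. In particular, the largest avoidance coupling of random walks on the complete graph with loops on $N$ vertices has $N-\Theta(\log N)$ walkers, whereas earlier constructions reached at most $N/2$. For different preferences, we prove that popularity at most $1-\varepsilon$ suffices, provided that every individual probability is below a constant depending only on $\varepsilon$. These are existence results for a coordinator with hidden memory.
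\end{abstract}

\noindent\textbf{Keywords:} joint decision-making, resource allocation, avoidance coupling, random transpositions

\section{Introduction}
Many resources can serve only one user at a time, and many users have reasons to choose among them at random. A radio hops between channels so that it cannot be predicted, and a learning agent tries several options in order to explore. When such users share a system, we would like to prevent every collision while leaving the random behavior of each user unchanged.

Shinkawa \textit{et al.} \cite{source} formulated this aim as probabilistic preference satisfaction. Each player has a distribution over the options, called arms, and the popularity of an arm is the sum of the probabilities that the players give it. They proved that two players can be satisfied without conflict exactly when no popularity exceeds one, and conjectured the same for any number of players. That extension follows from the Birkhoff--von Neumann theorem \cite{birkhoff}. A later study considered physical sampling methods \cite{optical}.

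In this model, all the arms are released and reassigned at once. Devices that act one after another face a further constraint: a device that switches must avoid the arms still held by those that have not yet switched. Successive allocations can then no longer be drawn independently, although each player should still experience independent draws.

For uniform preferences, this is the avoidance coupling problem of Angel, Holroyd, Martin, Wilson and Winkler \cite{ahmww} on the complete graph with loops. They accommodated $N/4$ players on $N$ arms, and about $N/2$ for special values of $N$. They asked whether there is an upper bound $cN$ with $c<1$. Feldheim \cite{feldheim} carried the bound $N/4$ over to the graph without loops, and pairs of walkers on other graphs were treated in \cite{infeld,podder}. Bates and Sauermann \cite{bs} proved the upper bound $\lceil N-\log N\rceil$, which they did not expect to be optimal. To our knowledge, these are the best published bounds.

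The question, therefore, is how much capacity is lost by taking turns. Does popularity still decide whether perfect satisfaction is possible, and how far below one must it be?

This study shows that, for a common preference, the gap found by Bates and Sauermann is the true one up to a constant factor. Only $O(\log M)$ spare arms are needed for $M$ players with uniform preferences. This answers the question of \cite{ahmww} in the negative for the graph with loops, when the coupling is not required to be Markovian. We also show that for different preferences, the popularity threshold tends to one as the individual probabilities tend to zero, regardless of the numbers of players and arms.

\section{Theory}
\subsection{Problem formulation}
There are $M\ge2$ players and $N$ arms. The preference of player $i$ is a probability vector $(A_{i,1},\ldots,A_{i,N})$, and the popularity of arm $j$ is
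\begin{equation}
S_j=\sum_i A_{i,j}.
\end{equation}
In each round $t=1,2,\ldots$, the players act in the order $1,\ldots,M$. Player $i$ takes an arm $X_i(t)$ and holds it until her next turn.

\begin{definition}\normalfont
A random process $(X_i(t))$ is \emph{conflict-free} if, for all $t$ and all $i<i'$,
\begin{equation}
X_i(t)\ne X_{i'}(t),\qquad X_i(t+1)\ne X_{i'}(t).
\end{equation}
\end{definition}
Thus an arm has at most one user per round. Between consecutive rounds, it can stay with its user or pass to a later player, but it cannot pass to an earlier one.

We measure satisfaction conditionally on a player's own past, since otherwise one could draw a single allocation and keep it forever. The satisfied preference and the loss are
\begin{equation}
\pi_{i,t}(j)=\Prob\bigl(X_i(t)=j\mid X_i(1),\ldots,X_i(t-1)\bigr),\qquad
L=\sum_t2^{-t}\sum_{i,j}\E\bigl(\pi_{i,t}(j)-A_{i,j}\bigr)^2.
\end{equation}
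We have $L=0$ exactly when each player's choices are independent samples from her preference. We say that \emph{zero loss is achievable} if some conflict-free process has $L=0$. By compactness, it suffices to construct such a process up to an arbitrary finite horizon $T$.

We use the Birkhoff--von Neumann theorem in the following form: a non-negative matrix whose row and column sums are at most one is the mean of a random matching between rows and columns. Logarithms are natural.

\subsection{Theorem 1}
\subsubsection{Statement}
\begin{theorem}\label{thm:common}
There is an absolute constant $C$ such that the following holds for $M\ge2$ players with a common preference $(A_1,\ldots,A_N)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $A_j\le1/(M+C\log M)$ for all $j$, then zero loss is achievable. In particular, it suffices that $S_j\le1-C(\log M)/M$ for all $j$.
\item If zero loss is achievable, then $S_j\le1-(\log M)/(3M)$ for all $j$.
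\end{enumerate}
\end{theorem}

Part (b) follows from \cite[Theorem 1.1]{bs}. That theorem states that if $M$ players use one arm without conflict, each according to independent Bernoulli$(p)$ trials, then $Mp(1+p\log(1/p))\le1$. If $1/2\le S_j\le1$, then $p=A_j$ satisfies $p\log(1/p)\ge(\log M)/(2M)$, which gives (b). Our task is to prove (a).

\subsubsection{Auxiliary lemmas}
Players can be deleted from a conflict-free process, so by enlarging $C$ we may assume that $M$ is large. Fix a sufficiently small absolute constant $\kappa>0$, and then sufficiently large constants $C_1,C_2$. Put
\begin{equation}
\begin{gathered}
B=\lceil C_1\log M\rceil,\qquad m=100B,\qquad Q=\lceil M/m\rceil+3,\qquad n=mQ,\\
W=2\lfloor\kappa n/2\rfloor,\qquad r=\lceil\log n\rceil,\qquad g=\lceil C_2\log n\rceil,\qquad N_0=n+2g.
\end{gathered}
\end{equation}
Then $N_0=M+O(\log M)$ and $Q\le W$. We add players so that there are $m(Q-3)$ of them.

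The players will choose among $n$ \emph{tokens}, to which arms are attached afterward. In a sequence of tokens, link two rounds if they are at most $W$ apart and have the same token. The connected components are called \emph{clusters}. The partition of $\{1,\ldots,t\}$ into clusters is the \emph{pattern} $\Pi_t$. An \emph{ideal} sequence consists of independent uniform tokens.

\begin{lemma}\label{lem:tokens}
There is a conflict-free process $(x_i(t))$ on $n$ tokens with the following property. For each player and each $t$, the conditional law of her pattern $\Pi_t$, given $\Pi_{t-1}$ and her tokens up to round $t-n^2$, equals the conditional law of $\Pi_t$ given $\Pi_{t-1}$ for an ideal sequence.
\end{lemma}

A \emph{state} is an injection from the tokens into a set of $N_0$ arms. The arms in its image are \emph{awake}, and the other $2g$ are \emph{asleep}. Two states are \emph{adjacent} if every arm that is awake in both is on the same token in both.

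\begin{lemma}\label{lem:shuffle}
There is a Markov chain of states $(\alpha_t)$ with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Consecutive states are adjacent.
\item Given the earlier states, each arm is awake in $\alpha_t$ with probability $n/N_0$.
\item For sequences $x$ of tokens and $z$ of arms, both of length $t$, write
\[
\Lambda(z\mid x)=\Prob\bigl(\alpha_s(x_s)=z_s\text{ for all }s\le t\bigr).
\]
If $x$ and $x'$ have the same pattern and agree up to round $t-n^2$, then $\Lambda(z\mid x')\ge(1-n^{-8})\Lambda(z\mid x)$.
\end{enumerate}
\end{lemma}

\subsubsection{Outline of the proof}
The difficulty is to return an arm to a player who used it recently. Once the arm has passed to later players, it must be unused for a round before it can come back. In Lemma \ref{lem:tokens}, one return after $d$ rounds is shared by about $d$ groups of players. The total cost is then of order $\sum_d1/d$, which is logarithmic.

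Lemma \ref{lem:tokens} controls repetitions only within $W$ rounds. Lemma \ref{lem:shuffle} slowly shuffles the arms so that more distant repetitions of tokens become almost undetectable. Relabeling through a spare arm appears in \cite{feldheim}. One further arm removes the remaining error, by a variant of the argument in \cite[Theorem 5.1]{ahmww}. We first combine these steps and then prove the lemmas.

\subsubsection{From the lemmas to zero loss}
\noindent\textbf{[Step 1] Nearly uniform choices.}
Take the two processes independently, and set $Y_i(t)=\alpha_t(x_i(t))$. This process is conflict-free by (i).

Fix a player. Condition on her pattern $\Pi_{t-1}$ and on her tokens up to round $t-n^2$, and let $x$ be a sequence of length $t-1$ consistent with this information. By Lemma \ref{lem:tokens}, $\Pi_t$ is distributed as the pattern of $x$ followed by a uniform token $y$. By (iii), the probability that she receives $z=(z_1,\ldots,z_{t-1})$ and then $j$ is within a factor $(1-n^{-8})^{\pm1}$ of
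\begin{equation}
\frac1n\sum_y\Lambda(zj\mid xy)=\frac{\Lambda(z\mid x)}{N_0},
\end{equation}
where the equality follows from (ii). The probability that she receives $z$ is within the same factor of $\Lambda(z\mid x)$. Averaging over the conditioning, we obtain
\begin{equation}\label{eq:near}
\frac{1-\eta}{N_0}\le q_j:=\Prob\bigl(Y_i(t)=j\mid Y_i(1),\ldots,Y_i(t-1)\bigr)\le\frac{1+\eta}{N_0},
\qquad\eta=\frac1{(N_0+1)^2}.
\end{equation}

\noindent\textbf{[Step 2] Exactly uniform choices.}
Let $Y'$ be an independent copy of $Y$, with conditional probabilities $q'_j$. Introduce a new arm, available to player $i$ only when $Y'_i(t)=1$. If it is available and $Y_i(t)=j$, she takes it with probability
\begin{equation}
\frac1{q'_1}\left(1-\frac1{(N_0+1)q_j}\right).
\end{equation}
In all other cases she takes $Y_i(t)$. By \eqref{eq:near}, the expression in parentheses is non-negative and at most $1/(N_0+1)+\eta=(1-\eta)/N_0$, so this is a valid probability.

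The new process is conflict-free. Given the player's past in $Y$ and $Y'$ and her earlier decisions, each old arm has probability exactly $1/(N_0+1)$, and hence so does the new arm. Zero loss is therefore achievable for the uniform preference on $N_1=N_0+1\le M+C\log M$ arms.

\medskip
\noindent\textbf{[Step 3] A general common preference.}
Since $N_1A_j\le1$ for all $j$, there is a random set of exactly $N_1$ arms that contains each $j$ with probability $N_1A_j$. Draw such a set independently for every round. Label its members $1,\ldots,N_1$, keeping the label of each arm that was also in the preceding set. Run an independent copy of the process of Step 2 on the labels.

The result is conflict-free. Given the labeled sets, a player's choices are independent and uniform in those sets. The sets are independent, so her choices are independent with law $(A_j)$. \qed

\subsubsection{Proof of Lemma \ref{lem:tokens}: choosing the patterns}
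We decide all the clusters first and assign the tokens afterward.

\medskip
\noindent\textbf{Records.}
The \emph{head} of a cluster consists of its first $r$ rounds, or of all its rounds if there are fewer. Its remaining rounds are \emph{continuations}. The \emph{record} $D_t$ is the head of the cluster starting at $t$, if there is one. If $t$ is a continuation, $D_t$ names the cluster that is continued. Otherwise $D_t$ is empty. The records $D_{\le t}$ determine $\Pi_t$, and they are determined by $\Pi_{t+rW}$.

For an ideal sequence,
\begin{equation}\label{eq:ideal}
\Prob(t\text{ continues a given cluster}\mid D_{<t})\le\frac2n,\qquad
\Prob(D_t=J\mid D_{<t})\le\Bigl(\frac2n\Bigr)^{|J|-1}.
\end{equation}
To see this, condition also on the tokens before $t$. The later tokens remain independent. Those in recorded heads are known, and each of the others is uniform on a set that omits at most $W$ tokens.

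Let $p(J)$ be the ideal probability of $D_t=J$, given $D_{<t}$ and given that a cluster starts at $t$. Continuations have total probability at most $2W/n\le1/2$, so
\begin{equation}\label{eq:p}
p(J)\le2(2/n)^{|J|-1}.
\end{equation}

\noindent\textbf{Classes and columns.}
Divide the players, in order, into classes $0,\ldots,Q-4$ of size $m$. Add three empty classes $Q-3,Q-2,Q-1$. Divide the tokens into $Q$ columns of size $m$. In round $t$, column $q$ is located at class $q+t\bmod Q$.

Each column contains $3B$ tokens of each of four kinds: \emph{runners}, \emph{partners}, \emph{private tokens} and \emph{substitutes}. Its other tokens are \emph{plain}. There are $3BQ=0.03n$ tokens of each of the four kinds.

\medskip
\noindent\textbf{Offers.}
A \emph{shape} is a set $J$ of integers with $2\le|J|\le r$ and $1-Q\le\min J\le T$, whose consecutive gaps are at most $W$. Let $d$ be its smallest gap. We define two kinds of offers.
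\begin{itemize}
\item If $d\le2$ or $|J|=r$, there is a \emph{private offer} $(J,c)$ for each nonempty class $c$. It proposes the head $J$ to class $c$ and has weight $m(128/n)^{|J|-1}$.
\item Otherwise, let $\ell$ be the largest power of two not exceeding $d-2$. Divide the nonempty classes into \emph{blocks} by the intervals $[k\ell,(k+1)\ell)$. For each block $I$ and each runner $a$, there is a \emph{shared offer} $(J,I,a)$ of weight $m(128/n)^{|J|-1}/(3BQ)$. It proposes the head $J+c-\min I$ to each class $c\in I$.
\end{itemize}
A shared offer has one \emph{run} for each $s\in J$, in which $a$ visits class $c\in I$ in round $s+c-\min I$. The run thus follows a single column. Its \emph{span} is the interval $[s-1,s+|I|]$. The spans of one offer are disjoint because $|I|\le d-2$.

Put $B_0=6400$. A family of offers is \emph{admissible} if it satisfies the following conditions.
\begin{enumerate}[label=(C\arabic*)]
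\item Each round belongs to the shapes of at most $B_0$ private offers.
\item Runs of the same runner have disjoint spans.
\item Each round is an endpoint of at most $B$ spans.
\item In any $Q$ consecutive rounds, at most $B$ runs start on a given column.
\item In any $2W+1$ consecutive rounds, a given runner visits a given class at most $B$ times in runs.
\end{enumerate}
Draw an admissible family $\mathcal O$ with probability proportional to the product of its weights.

\medskip
\noindent\textbf{Decisions.}
We generate the records round by round. Let $\mathcal F_s$ consist of the offers in $\mathcal O$ with $\min J\le s$ and all decisions up to round $s$. Let $\mathcal G_{i,t}$ consist of $\mathcal F_{t-(r+5)W}$ and the decisions of player $i$ before round $t$, including which offers she accepted.

An offer is \emph{eligible} for her in round $t$ if it proposes to her class a head starting at $t$. For a shared offer, we also require that its runner differs from the runners of her accepted heads that contain a round $\ge t-5W$. Let $e(J)$ be the expected number, given $\mathcal G_{i,t}$, of eligible offers in $\mathcal O$ that propose $J$ to her class. Appendix A proves that, if the rule below was used in the earlier rounds, then
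\begin{equation}\label{eq:supply}
e(J)\ge\frac m{16}\Bigl(\frac{64}n\Bigr)^{|J|-1}
\end{equation}
for every shape $J$ starting at $t$. Together with \eqref{eq:p}, this gives $p(J)/e(J)\le1/m$.

Round $t$ has two stages. First we choose the continuations, with their ideal conditional probabilities and with at most one among all the players. To see that this is possible, call a cluster \emph{private} if its head came from a private offer. Only private clusters can be continued. By (C1) and induction, at most $B_0+1$ private clusters contain any earlier round. By \eqref{eq:ideal}, the required probabilities sum to at most $2(B_0+1)W/n\le1$.

Next, every player for whom $t$ is neither a continuation nor in an earlier head starts a cluster. She accepts each eligible offer in $\mathcal O$ that proposes $J$ with probability $p(J)/e(J)$. If she accepts none, her cluster is $\{t\}$. Within a class, these probabilities sum to at most one for each offer. For each player, they sum to at most $(B+B_0)/m\le1$ by (C1) and (C4). The Birkhoff--von Neumann theorem realizes them by a random matching in each class.

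By the definition of $e(J)$, the law of $D_t$ given $\mathcal G_{i,t}$ is exactly the ideal law of $D_t$ given $D_{<t}$.

\subsubsection{Proof of Lemma \ref{lem:tokens}: assigning the tokens}
\noindent\textbf{Clusters with more than one round.}
A cluster obtained from a shared offer uses the runner of that offer. Treat the private clusters in order of their first rounds. One that starts at $t$ receives a private token not assigned to another cluster meeting $[t-W-2,t]$. This is possible because $(B_0+1)(W+3)<0.03n$. Clusters with the same private token are then more than $W+2$ rounds apart.

\medskip
\noindent\textbf{Moving the tokens.}
By default, each token is located at the class of its column. A token at an empty class is unused. We make three modifications.
\begin{enumerate}
\item Every run of $\mathcal O$ is carried out, whether or not it was accepted. In order of starting times, give each run a partner from the column it follows, so that runs with the same partner start more than $Q$ rounds apart. Condition (C4) permits this. The runner and the partner are unused at the two endpoints of the span, and they exchange their default locations in between.
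\item A private token serves its player directly in the rounds of its cluster. It is unused in the other rounds adjacent to these.
\item The first two modifications leave at most $2B+3(B_0+1)\le3B$ vacancies in a round. Fill those in nonempty classes with distinct substitutes from the column currently at class $Q-2$.
\end{enumerate}
By (C2) and the choice of the partners, no token receives contradictory instructions. Each nonempty class now has a list of exactly $m$ tokens in each round.

A substitute is at an empty class just before and just after it fills a vacancy. Hence a token that is usable in two consecutive rounds either moves to the next class or serves the same player twice. Any assignment of distinct listed tokens to the players not served directly is therefore conflict-free.

\medskip
\noindent\textbf{Singleton clusters.}
Proceed in order of time, and consider one class in round $t$. Remove from its list the runners needed for accepted heads. At least $m-B$ tokens remain, and there are at least as many of them as players with cluster $\{t\}$.

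Forbid a token to such a player if she used it in the previous $W$ rounds, or if one of her larger clusters uses it in the next $W$ rounds. The list contains $12B$ tokens that are not plain, and the current column was at this class at most $W/Q\le\kappa m$ times in the previous $W$ rounds. Thus at most $12B+\kappa m\le m/4$ listed tokens are forbidden to each player.

Conversely, consider how often a given token appears in the lists of this class during $[t-W,t+W]$. It appears at most $2W/Q+2$ times in each of three ways: by default, as a substitute, and as a partner. By (C5), it appears at most $B$ times in runs. It also serves at most two private clusters in this interval. Thus it is forbidden to at most $B+6\kappa m+8\le m/4$ players.

Hall's condition follows. Any one player may use at least $m/4$ of the remaining tokens, and any set of more than $m/4$ players may together use all of them. We can therefore assign distinct permitted tokens.

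\medskip
\noindent\textbf{Verification.}
Each recorded cluster uses a single token. Two recorded clusters of one player that come within $W$ rounds of each other use different tokens, by eligibility, the choice of private tokens, and the forbidden pairs. The recorded clusters are therefore the true ones.

Make all the choices in this subsection by fixed rules. The tokens up to round $t-n^2$ are then determined by $\mathcal F_s$, where $s=t-n^2+W$. Put $u=s+(r+5)W$. Given $\mathcal F_s$ and a player's records $D_{<u}$, her later records follow the ideal conditional law. Since $u+rW<t$, the pattern $\Pi_{t-1}$ determines $D_{<u}$. Hence the law of $\Pi_t$ given $\mathcal F_s$ and $\Pi_{t-1}$ is the ideal one. When $t\le n^2$, it suffices to note that her whole sequence of records has the ideal law. \qed

\subsubsection{Proof of Lemma \ref{lem:shuffle}}
\noindent\textbf{The chain.}
Keep the sleeping arms in \emph{beds} $b_1,\ldots,b_{2g}$. Tokens and beds are called \emph{places}, and each place holds one arm. Start from a uniform arrangement. One step consists of three operations.
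\begin{enumerate}
\item Permute the contents of the beds uniformly.
\item Activate each of $b_{g+1},\ldots,b_{2g}$ independently with probability $\theta$. Exchange the contents of the active beds with those of distinct, uniformly chosen tokens.
\item For $k=1,\ldots,g$, exchange the contents of $b_k$ and an independent uniform place $u_k$, which may be $b_k$ itself.
\end{enumerate}
Just before the $k$th exchange of the third operation, $b_k,\ldots,b_g$ hold arms that began the step asleep. Hence only such arms are ever put on a token, which proves (i).

Define $\theta$ by $(1-\theta g/n)(1-1/N_0)^g=n/N_0$. The inequalities $1+g/N_0\le(1-1/N_0)^{-g}\le(1-g/N_0)^{-1}$ give
\begin{equation}\label{eq:theta}
1-2g/N_0\le\theta\le1-4g^2/N_0^2.
\end{equation}
An awake arm stays awake with probability $n/N_0$. The sleeping arms are treated symmetrically, and $n$ arms are always awake. Each sleeping arm therefore also wakes with probability $n/N_0$, which proves (ii).

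\medskip
\noindent\textbf{Reduction to one window.}
Fix tokens $x_1,\ldots,x_W$ and arms $z_1,\ldots,z_W$. Let $U$ be the set of tokens not among the $x_s$, and define
\begin{equation}
K(\alpha,\rho)=\Prob\bigl(\alpha_s(x_s)=z_s\text{ for }1\le s\le W,\ \alpha_W=\rho\mid\alpha_0=\alpha\bigr).
\end{equation}
We claim that, for all states $\alpha,\rho$ and every permutation $\sigma$ of $U$,
\begin{equation}\label{eq:window}
K(\alpha,\rho\circ\sigma)\ge(1-n^{-10})K(\alpha,\rho).
\end{equation}

To deduce (iii), let $s$ be the first round in which $x$ and $x'$ differ. Their patterns agree, so neither $x_s$ nor $x'_s$ occurs in the preceding $W$ rounds. Interchange these two tokens in $x$ from round $s$ onward. This preserves the pattern and extends the agreement with $x'$.

The law of a step is invariant under renaming the tokens. By the Markov property and \eqref{eq:window}, applied to rounds $s-W,\ldots,s-1$, the interchange multiplies $\Lambda$ by at least $1-n^{-10}$. If $s\le W$, it leaves $\Lambda$ unchanged because the initial arrangement is uniform. At most $n^2$ interchanges turn $x$ into $x'$, and (iii) follows.

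\medskip
\noindent\textbf{Extracting unobserved transpositions.}
We now prove \eqref{eq:window}. Regard a step as the permutation that sends each place to the new place of its content. Consider two consecutive steps $\phi$ and $\phi'$. Write $\phi=\tau_g\cdots\tau_1\chi$, where $\tau_k=(b_k\ u_k)$ and $\chi$ comprises the first two operations.

Set $\Psi_g=\phi'$. For $k=g,\ldots,1$, call $\tau_k$ \emph{free} if both $\Psi_k(b_k)$ and $\Psi_k(u_k)$ lie in $U$. Put $\Psi_{k-1}=\Psi_k$ if it is free, and $\Psi_{k-1}=\Psi_k\tau_k$ otherwise. Since $\Psi_k\tau_k=(\Psi_k(b_k)\ \Psi_k(u_k))\Psi_k$, we have
\begin{equation}
\phi'\phi=\gamma\psi,\qquad\psi=\Psi_0\chi,
\end{equation}
where $\gamma$ is the ordered product of the transpositions $(\Psi_k(b_k)\ \Psi_k(u_k))$ over the free indices.

The \emph{skeleton} of the pair consists of $\phi'$, $\chi$, the set of free indices, and the $u_k$ for the other indices. It determines $\psi$ and all the $\Psi_k$. Given the skeleton, the points $\Psi_k(u_k)$ for free $k$ are independent and uniform in $U$. Thus $\gamma$ is a product of independent \emph{star transpositions}, each exchanging a prescribed point of $U$ with a uniform point of $U$.

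Take $W/2$ independent pairs, with decompositions $\gamma^{(p)}\psi^{(p)}$, and put $\Gamma_p=\gamma^{(1)}\cdots\gamma^{(p)}$. Run the chain with each step $\phi$ of the $p$th pair replaced by $\Gamma_{p-1}\phi\Gamma_{p-1}^{-1}$. By invariance under renaming, this is still the original chain. By induction, the total permutation after $2p$ steps is
\begin{equation}\label{eq:factor}
\Gamma_p\,\psi^{(p)}\cdots\psi^{(1)}.
\end{equation}

At that time, the arms observed in rounds $2p-1$ and $2p$ are at $\phi'(x_{2p-1})$ and $x_{2p}$. By (i), the first of these places is $x_{2p-1}$ or a bed. Both places lie outside $U$, so $\Gamma_p$ fixes them. By \eqref{eq:factor}, \emph{all the observed arms are determined by the skeletons and the initial arrangement}.

\medskip
\noindent\textbf{Counting the free transpositions.}
In one pair, we count three kinds of failure.
\begin{itemize}
\item Let $f_1$ count those of the $2g$ potential exchanges in $\phi'$ that do not select a token of $U$ previously unselected in that step.
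\item Let $f_2$ count the $u_k$ in $\phi$ that are beds.
\item Let $f_3$ count the indices with $\Psi_k(u_k)\notin U$.
\end{itemize}
Every selected token ends the step with an arm that began it asleep. Hence $\phi'$ sends all but $f_1$ beds into $U$. Also, $\Psi_k(b_k)=\phi'(b_k)$ unless a later $u_{k'}$ equals $b_k$. The pair therefore has at least $g-f_1-f_2-f_3$ free transpositions.

Expose the choices in forward order for $f_1$ and $f_2$, and in backward order for $f_3$. Each failure has conditional probability at most $1/100$. Summed over all pairs, each count is thus dominated by a binomial variable with parameters $gW$ and $1/100$. It exceeds $gW/12$ with probability at most $(12e/100)^{gW/12}\le e^{-gW/12}$. Except with probability $3e^{-gW/12}$, the total number $F$ of free transpositions satisfies
\begin{equation}\label{eq:F}
F\ge gW/4\ge14n\log n.
\end{equation}

\noindent\textbf{Mixing.}
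Let $\nu=|U|$. We use two standard facts about the irreducible representations of the symmetric group. They are indexed by partitions $\lambda$ of $\nu$, with dimension $d_\lambda$, first row $\lambda_1$ and first column $\lambda'_1$.
\begin{itemize}
\item The mean of a star transposition is self-adjoint. Its eigenvalues are $(1+h)/\nu$, where $h$ is the column index minus the row index of a removable box of $\lambda$ \cite{fow}. Its norm is therefore at most $\max(\lambda_1,\lambda'_1-2)/\nu$, whichever point is prescribed.
\item The sum of $d_\lambda^2$ over $\lambda_1=\nu-j$, or over $\lambda'_1=\nu-j$, is at most $\binom\nu j^2j!\le\nu^{2j}$ \cite{ds}.
\end{itemize}
Given skeletons that satisfy \eqref{eq:F}, Fourier inversion shows that, for every permutation $\sigma$ of $U$,
\begin{equation}
\bigl|\nu!\,\Prob(\Gamma_{W/2}=\sigma)-1\bigr|
\le\sum_{j\ge1}\nu^{2j}e^{-jF/\nu}+\sum_{j\ge0}\nu^{2j}e^{-(j+2)F/\nu}\le n^{-11}.
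\end{equation}
The skeletons determine the observations, so
\begin{equation}
K(\alpha,\rho\circ\sigma)\ge(1-2n^{-11})\bigl(K(\alpha,\rho)-3e^{-gW/12}\bigr).
\end{equation}
Appendix B proves that
\begin{equation}\label{eq:floor}
K(\alpha,\rho)>0\quad\Longrightarrow\quad K(\alpha,\rho)\ge N_0^{-60n}.
\end{equation}
For large $C_2$, we have $3e^{-gW/12}\le n^{-11}N_0^{-60n}$. This gives \eqref{eq:window} and completes the proof of Theorem \ref{thm:common}. \qed

\subsection{Theorem 2}
\subsubsection{Statement}
We now allow different preferences. The notation introduced for Theorem \ref{thm:common} is not used in this subsection.

\begin{theorem}\label{thm:general}
For every $\varepsilon\in(0,1)$, there is $\delta>0$ such that the following holds for all $M$ and $N$. If $A_{i,j}\le\delta$ and $S_j\le1-\varepsilon$ for all $i$ and $j$, then zero loss is achievable.
\end{theorem}
For small $\varepsilon$, the bound on the individual probabilities cannot be dropped, as Theorem \ref{thm:common}(b) with $M=2$ shows.

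\subsubsection{Outline of the proof}
Each arm follows a hidden timetable that specifies who may use it. The timetables exclude conflicts between rounds, and a random matching excludes conflicts within a round. We reweight each player's probabilities to cancel exactly what her past reveals about the timetables. As in \cite{lss}, we control this information by treating the distant past and a bounded number of recent choices separately.

Fix $R=\lceil100/\varepsilon\rceil$. Below, $o(1)$ tends to zero as $\delta\to0$, uniformly in everything except $R$.

\subsubsection{Timetables}
For each arm $j$, divide the players, in order, into groups $1,\ldots,R-1$. Choose them so that each group has total preference for $j$ at most $(1-\varepsilon)/(R-1)+\delta$. Group $0$ is empty.

Epoch $e\ge0$ consists of rounds $(e-1)R+1,\ldots,eR$, and play begins in epoch 1. The timetable $\xi_{e,j}$ consists of one \emph{break round} in the epoch, an offset in $\mathbb Z_R$, and a symbol $s_j(t)\in\{0,\ldots,R-1\}$ for each round of the epoch. In round $t$, arm $j$ is
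\begin{itemize}
\item \emph{repeatable} if $s_j(t)=1$: only its user from round $t-1$ may take it;
\item \emph{open} if $s_j(t-1)=0$ and $s_j(t)=2$: anyone may take it;
\item \emph{regular} if $s_j(t-1),s_j(t)\ge3$ and $t$ is not a break round: only group $t+h\bmod R$ may take it, where $h$ is the offset belonging to the latest break round;
\item unavailable otherwise.
\end{itemize}
An open arm was unavailable in the preceding round. A regular arm was either unavailable or assigned to the preceding group. Hence no arm can pass to an earlier player between consecutive rounds.

With independent uniform timetables, an arm is regular for a given group with probability $\beta=(1-3/R)^2(1-1/R)/R\ge1/(2R)$. Let $a^0_{i,j}(t)$ equal $1/\beta$ if $j$ is regular for the group of player $i$, and zero otherwise. For $t$ in epoch $e$, this depends only on $\xi_{e-1,j}$ and $\xi_{e,j}$. Appendix C constructs random timetables with two properties.
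\begin{enumerate}[label=(T\arabic*)]
\item With certainty, $\sum_jA_{i,j}a^0_{i,j}(t)=1+o(1)$ for all $i$ and $t$.
\item Given all earlier epochs, the timetables in epoch $e$ of any set of at most $3R$ arms take each possible value with $1+o(1)$ times its uniform probability.
\end{enumerate}

\subsubsection{Induction}
Fix a player $i$ and a round $t$ in epoch $e$. Call an arm \emph{recent} if she has chosen it since the start of epoch $e-1$. Define
\begin{equation}
a_j=\begin{cases}
R\cdot\mathbf1[j\text{ is repeatable}]&\text{if }j=X_i(t-1),\\
R^2\cdot\mathbf1[j\text{ is open}]&\text{if }j\text{ is any other recent arm},\\
a^0_{i,j}(t)&\text{otherwise}.
\end{cases}
\end{equation}
Let $\mathcal G$ consist of her earlier choices and all timetables up to epoch $e-2$. Given all timetables and everyone's earlier choices, she will take arm $j$ with probability
\begin{equation}\label{eq:y}
y_{i,j}=\frac{A_{i,j}w_ja_j}{Z},\qquad Z=\sum_jA_{i,j}w_ja_j.
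\end{equation}
The weights will be determined by $\mathcal G$ and will lie in the compact convex set
\begin{equation}
\mathcal W=\Bigl\{w:\ \max_j|w_j-1|\le R^{-1},\quad\sum_jA_{i,j}|w_j-1|\le\tfrac12R^{-5}\Bigr\}.
\end{equation}
There are fewer than $2R$ recent arms, and $a_j\le R^2$. By (T1), every $w\in\mathcal W$ therefore gives $|Z-1|\le R^{-3}$ when $\delta$ is small.

The rows of $(y_{i,j})$ sum to one. The column of a regular arm sums to at most
\begin{equation}
\Bigl(\frac{1-\varepsilon}{R-1}+\delta\Bigr)\frac{1+R^{-1}}{\beta(1-R^{-3})}\le1.
\end{equation}
A repeatable arm has at most one possible user. An open arm is recent for fewer than $2R$ players, each of whom has $y_{i,j}\le2\delta R^2$. Thus all columns sum to at most one, and a random matching realizes \eqref{eq:y} for all the players together.

It remains to find $w\in\mathcal W$ such that $\E[y_{i,j}\mid\mathcal G]=A_{i,j}$ for all $j$. Suppose that weights in $\mathcal W$ were used in the earlier rounds. Let $\mu$ be the law of the timetables of epochs $e-1$ and $e$, given those of the earlier epochs, conditioned on each of her choices in these two epochs having had $a_j>0$ when it was made.

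For independent uniform timetables, the current variables $a_j$ would have mean one and would be independent of each other and of this condition. Indeed, the condition involves only recent arms. For a recent arm, the current $a_j$ involves only symbols later than her last choice of it. By (T2),
\begin{equation}\label{eq:moments}
\E_\mu a_j=1+o(1),\qquad\E_\mu[a_ja_k]=1+o(1)\quad(j\ne k).
\end{equation}

By Bayes' rule and \eqref{eq:y}, the law of these timetables given $\mathcal G$ is $\mu$ reweighted by the factors $1/Z$ of her fewer than $2R$ earlier rounds in the two epochs. For $w\in\mathcal W$, reweight once more by the current $1/Z$, and write $\E_w$ for the resulting expectation. The density relative to $\mu$ differs from one by at most $5R^{-2}$. Hence
\begin{equation}
w'_j:=1/\E_wa_j
\end{equation}
satisfies $|w'_j-1|\le R^{-1}$. Moreover, for suitable signs $\sigma_j$,
\begin{equation}
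\sum_jA_{i,j}|\E_wa_j-1|
=\E_w\sum_j\sigma_jA_{i,j}(a_j-1)
\le2\Bigl(\E_\mu\Bigl[\sum_j\sigma_jA_{i,j}(a_j-1)\Bigr]^2\Bigr)^{1/2}=o(1).
\end{equation}
Here the diagonal terms of the square total at most $\delta R^4$, and the other terms total $o(1)$ by \eqref{eq:moments}.

Thus $w\mapsto w'$ maps $\mathcal W$ continuously into itself. By Brouwer's theorem it has a fixed point, at which
\begin{equation}
w_j\,\E[a_j/Z\mid\mathcal G]=\E[1/Z\mid\mathcal G]\quad\text{for all }j.
\end{equation}
Multiplying by $A_{i,j}$ and summing shows that the right-hand side equals one. Therefore $\E[y_{i,j}\mid\mathcal G]=A_{i,j}$. Since $\mathcal G$ contains all her earlier choices, the loss is zero. \qed

\subsection{Conjecture}
Near the threshold of Theorem \ref{thm:common}, the largest individual probability is $\delta\approx1/M$, and the required gap is of order $\delta\log(1/\delta)$. We expect that different preferences need no larger gap, but we have not proved this.
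\begin{conjecture}\label{conj}
There is an absolute constant $C$ such that zero loss is achievable whenever $A_{i,j}\le\delta\le1/2$ and $S_j\le1-C\delta\log(1/\delta)$ for all $i$ and $j$.
\end{conjecture}

\section{Performance comparison}
Table \ref{tb} compares the numbers of players that can be satisfied on $N$ equally preferred arms.

\begin{table}[ht]
\centering
\caption{Number of players with zero loss under the uniform preference.}\label{tb}
\begin{tabular}{ll}
\toprule
Setting&Number of players\\
\midrule
Simultaneous decisions, optimum&$N$\\
In turn, construction for general $N$ \cite{ahmww}&about $N/4$\\
In turn, construction for special $N$ \cite{ahmww}&$\lfloor N/2\rfloor$\\
In turn, Theorem \ref{thm:common}(a)&$\lfloor N-C\log N\rfloor$\\
In turn, upper bound \cite{bs}&$\lceil N-\log N\rceil$\\
\bottomrule
\end{tabular}
\end{table}

Theorem \ref{thm:common} also applies to benchmarks of \cite{source}. For the common preference $1:2:\cdots:N$, the largest probability is $2/(N+1)$. Simultaneous decisions accommodate $\lfloor(N+1)/2\rfloor$ players, and decisions in turn accommodate $N/2-\Theta(\log N)$. For the common preference $1:1:2:\cdots:2^{N-2}$, two players give the last arm popularity one. They can reach zero loss simultaneously, but not in turn.

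\section{Conclusion}
We determined, up to a constant factor, the capacity lost when players with a common preference make conflict-free decisions in turn. The popularity threshold falls from one to $1-\Theta((\log M)/M)$. For different preferences with small individual probabilities, the threshold still approaches one.

Besides Conjecture \ref{conj}, several questions remain. Our constant $C$ is very large, so the best constant and the behavior of small systems are open. The constructions use hidden memory and conditional probabilities for which we give no efficient algorithm. They do not settle the Markovian or loopless versions of the problem in \cite{ahmww}.

\section*{Appendix A: Verification of the supply of offers}
We prove \eqref{eq:supply}. Write $\lambda(o)\le1$ for the weight of an offer $o$, and $|o|$ for the size of its shape. Let $\Prob_0$ include each offer independently with probability $\lambda(o)/(1+\lambda(o))$. We use Harris's inequality \cite{harris}, which states that decreasing functions are positively correlated under a product measure.

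\medskip
\noindent\textbf{The conditional law.}
Call an offer \emph{fixed} if it has $\min J\le t-(r+5)W$ or player $i$ has accepted it. Given $\mathcal G_{i,t}$, the law of the other offers has a decreasing density with respect to $\Prob_0$.

Indeed, the decisions in $\mathcal F_{t-(r+5)W}$ involve only fixed offers. The probability of each later decision of player $i$, given $\mathcal O$ and all earlier decisions, depends only on $\mathcal O$ and information in $\mathcal G_{i,t}$. Continuations and acceptances contribute constant factors. Each singleton cluster contributes one minus a sum of acceptance probabilities over the offers present. The density is the product of these factors and the indicator of admissibility, so it is decreasing.

Let $o$ be eligible in round $t$. It is not fixed and appears in none of these sums. Let $E_o$ be the decreasing event that $\mathcal O\cup\{o\}$ is admissible. With the fixed offers held at their given values,
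\[
\Prob(o\in\mathcal O\mid\mathcal G_{i,t})
=\frac{\lambda(o)}{1+\lambda(o)}\,\Prob(E_o\mid\mathcal G_{i,t})
\ge\frac{\lambda(o)}2\,\Prob_0(E'_o),
\]
where $E'_o$ requires only those constraints to which $o$ contributes. The events $E_o$ and $E'_o$ coincide on admissible families, and the inequality is Harris's.

We show that $\Prob_0(E'_o)\ge2^{-|o|-1}$. This suffices. Every earlier head containing a round $\ge t-5W$ meets $[t-5W,t-1]$, so eligibility excludes at most $5W$ runners, which is fewer than half. The eligible offers proposing $J$ thus have total weight at least $(m/2)(128/n)^{|J|-1}$, and \eqref{eq:supply} follows.

\medskip
\noindent\textbf{Sums of weights.}
Define the \emph{mass} of a set of offers as $\sum\lambda(o)e^{|o|}$. Suppose that each offer in a set of mass $v$ contributes at most $|o|$ to some count. The exponential Markov inequality gives
\[
\Prob_0(\text{count}\ge h)\le e^{v-h}.\tag{A.1}
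\]
Over the shapes that contain a given round and have smallest gap $d$,
\[
\sum_Je^{|J|}(128/n)^{|J|-1}\le\frac{128e^2}n\sum_{k\ge2}k(k-1)(128e\kappa)^{k-2}\le\frac{2560}n.
\]
Over the shapes of size $r$ that contain a given round, the same sum is at most $er(128e\kappa)^{r-1}\le1/n$. We obtain three bounds.
\begin{itemize}
\item The private offers containing a given round have mass at most $5121$.
\item There are at most $1+6Q/d$ blocks for smallest gap $d$. Prescribe one round for each block. The shared offers with a run starting in the round prescribed for their block have mass at most
\[
\sum_{d\le W}\Bigl(1+\frac{6Q}d\Bigr)\frac{2560m}n\le2560(\kappa m+12\log n)\le\frac B{100}.
\]
\item The shared offers in which a given runner visits a given class during a given interval of $2W+1$ rounds have mass at most
\[
(2W+1)W\cdot\frac{2560}n\cdot\frac m{0.03n}\le\frac B{100}.
\]
\end{itemize}

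\noindent\textbf{The constraints.}
Offers with $\min J\le t-(r+5)W$ end too early to share a constraint with $o$. The heads accepted by player $i$ are disjoint, so her accepted offers contribute as follows.
\begin{itemize}
\item They contribute at most one to a count in (C1).
\item They contribute at most $4\log n$ to a count in (C3). Her class lies in at most $2\log n$ blocks, and a block and an endpoint leave two possibilities for the round of her visit.
\item They contribute at most two to a count in (C4), since a column reaches her class once every $Q$ rounds.
\item By eligibility, they contribute nothing to the constraints (C2) and (C5) that involve $o$.
\end{itemize}

If $o$ is private, each of its $|o|$ constraints (C1) fails with probability at most $e^{5121-(B_0-1)}\le1/2$, by (A.1).

Suppose that $o$ is shared. A run whose span meets a given span of $o$ starts in one of $2Q$ rounds. Each run of $o$ therefore violates (C2) with probability at most $2Q(B/100)/(3BQ)\le1/2$. The offer contributes to at most $n^3$ constraints (C3)--(C5), and contributes at most $r$ to each. One of these can fail only if the other offers that are not fixed contribute at least $B/2$. By (A.1), this has probability at most $e^{B/50-B/2}\le n^{-4}$. All of (C3)--(C5) thus hold with probability at least $1/2$.

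In both cases, Harris's inequality gives $\Prob_0(E'_o)\ge2^{-|o|-1}$. \qed

\section*{Appendix B: Construction of a path through the observations}
We prove \eqref{eq:floor}. Suppose that $K(\alpha,\rho)>0$. Adjacency of consecutive states implies the following.
\begin{itemize}
\item If $z_s=z_{s+1}$, then $x_s=x_{s+1}$.
\item In $\alpha$, the arm $z_1$ is on $x_1$ or asleep.
\item In $\rho$, the arm $z_W$ is on $x_W$, and $z_{W-1}$ is on $x_{W-1}$ or asleep.
\end{itemize}
Put $h=\lceil10n/g\rceil$ and $v=W-h\ge1$.

\medskip
\noindent\textbf{The first $v$ steps.}
Suppose that $z_s$ is on $x_s$ or asleep before step $s$. We show that, with probability at least $N_0^{-3}$, the step leaves $z_s$ on $x_s$ and leaves $z_{s+1}$ asleep unless it equals $z_s$.

Let the first operation put $z_s$, if asleep, in $b_g$, and put $z_{s+1}$, if different and asleep, in $b_{g-1}$. This has probability at least $(2g)^{-2}$. With probability at least $1/2$, neither arm is touched again before the last two exchanges. One choice of $(u_{g-1},u_g)$ then has the required effect.

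Hence, with probability at least $N_0^{-3W}$, the first $v$ observations hold and $z_{v+1}$ is on $x_{v+1}$ or asleep in $\alpha_v$.

\medskip
\noindent\textbf{The last $h$ steps.}
We construct a path of adjacent states from any such $\alpha_v$ to $\rho$ that satisfies the remaining observations. Choose six \emph{helper} arms not among the $z_s$. Call a state \emph{clean at $s$} if $z_s$ is on $x_s$, and the helpers and the arms of $\{z_{s-1},z_{s+1}\}\setminus\{z_s\}$ are asleep.

There is a state $\beta_{v+1}$ that is clean at $v+1$ and adjacent to $\alpha_v$. To obtain it, put $z_{v+1}$ on $x_{v+1}$ and replace the at most eight arms that must sleep by other arms that were asleep. In the same way, there is a state $\beta_{W-1}$ that is clean at $W-1$ and adjacent to $\rho$.

First join these two by adjacent states $\beta_s$, keeping the helpers asleep and ignoring the observations. One step makes the sleeping sets equal. After that, the arms on any $2g-6$ tokens can be permuted in two steps, by replacing them with sleeping arms and then putting them back in the new order. Each such pair of steps corrects $g-3$ tokens, or all those that remain. Thus $h-2$ steps suffice, with states repeated if necessary.

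Now modify each $\beta_s$. Put $z_s$ on $x_s$. On every other token that holds one of $z_{s-1},z_s,z_{s+1}$, put a helper instead. Use three of the helpers for even $s$ and the other three for odd $s$. The two clean end states are unchanged.

Consecutive modified states are adjacent. No helper is awake twice in a row. The arm $z_s$ is asleep at times $s\pm1$ unless it is observed there, in which case it is on the same token. Every other awake arm is on its original token.

Any transition between adjacent states can be made by prescribing the permutation of the beds and the action of each bed. By \eqref{eq:theta}, it has probability at least $N_0^{-5g}$. Since $gh\le11n$,
\[
K(\alpha,\rho)\ge N_0^{-3W-5gh}\ge N_0^{-60n}.
\]
\qed

\section*{Appendix C: Construction of the timetables}
We use the Lov\'asz local lemma in the following form \cite{hss}. Consider bad events $E$ determined by independent variables, and write $E\sim F$ if two events share a variable. Suppose that numbers $y_E\in(0,1)$ satisfy $\Prob(E)\le y_E\prod_{E'\sim E}(1-y_{E'})$. Then all the bad events are avoided with positive probability. Conditioning on this increases the probability of any event $F$ by a factor of at most $\prod_{E\sim F}(1-y_E)^{-1}$.

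Draw the epochs in order. Given epoch $e-1$, start with independent uniform timetables $\xi_{e,j}$. For each player, we control at most $2R$ sums:
\begin{itemize}
\item for each round $t\ge1$ in epoch $e$, the sum $\sum_jA_{i,j}a^0_{i,j}(t)$;
\item for each round $t$ in epoch $e+1$, the average of this sum over uniform timetables for epoch $e+1$.
\end{itemize}
Each has the form $\sum_jA_{i,j}h_j(\xi_{e,j})$ with $0\le h_j\le2R$. The sums of the second kind have mean one, and they are the means of the sums of the first kind in the next epoch. Thus (T1) follows if every sum is kept within $o(1)$ of its mean.

As in \cite{harvey}, split each sum into levels $\ell$ according to $2^{-\ell-1}<A_{i,j}\le2^{-\ell}$. Only levels with $2^{-\ell}<2\delta$ occur. Fix $\gamma>0$. Call a level with $b$ terms bad if it deviates from its mean by more than $\gamma(b2^{-\ell}+2^{-\ell/2})$. By Hoeffding's inequality, this has probability at most
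\[
2\exp\bigl(-c(b+2\cdot2^{\ell/2})\bigr),\qquad c=\gamma^2/(2R^2).
\]
Give this event the number $y_E=\exp(-c2^{\ell/2})$.

Since $S_j\le1$, the variable $\xi_{e,j}$ occurs in at most $2R\cdot2^{\ell+1}$ events of level $\ell$. The product of $1-y_E$ over all events involving it is therefore at least $e^{-\tau}$, where $\tau\to0$ as $\delta\to0$. Once $\tau\le c$ and all $y_E\le1/2$, we have $2e^{-cb}y_E^2\le y_Ee^{-\tau b}$, so the local lemma applies.

Condition on the absence of bad events. Every sum is then within $3\gamma$ of its mean for small $\delta$. Each joint value of at most $3R$ timetables has at most $e^{3R\tau}$ times its uniform probability. The number of such values is bounded in terms of $R$, and their probabilities sum to one. Each therefore also has at least $1-o(1)$ times its uniform probability, which is (T2). Letting $\gamma$ tend to zero sufficiently slowly with $\delta$ gives (T1). \qed

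\end{document}
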